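# A note on the plug-in wavelet estimation of a quadratic functional: a short proof of the risk bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chesneau, Kachour and Navarro proved that a truncated plug-in wavelet estimator of $\int_{[0,1]^d} f^2$ has mean absolute error $O(\sqrt{w_n})$. They assume that the estimated coefficients at resolution $j$ have mean squared error $O(2^{j\delta d}w_n)$ and that $f$ lies in a Besov-type ball of smoothness $s>(1+\delta)d/2$. We give a shorter proof of this theorem, under the same assumptions and with an explicit constant. One scalar inequality bounds the whole error, truncation included, by a weighted sum of squares to which the assumptions apply directly. At $s=(1+\delta)d/2$ the same inequality gives an extra logarithmic factor, which cannot be removed for this estimator under these assumptions alone.

**Key words:** Quadratic functional, Plug-in estimator, Wavelets, Dependent observations, Young's inequality.

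## 1. Introduction

Consider identically distributed, possibly dependent observations $Z_1,\ldots,Z_n$ whose law involves an unknown function $f\in\mathbb{L}_2([0,1]^d)$, $d\ge1$, such as a density or a regression function. The quantity to be estimated is

$$Q_f=\int_{[0,1]^d}f^2(\mathbf{x})\,d\mathbf{x}. \tag{1.1}$$

For independent observations and Gaussian models the problem is classical; see, e.g., [2], [5], [9] and [6]. Undersmoothed plug-in estimators of functionals are studied in [7], and multivariate wavelet plug-in estimators in [1]. The $m$-dependent case is considered in [8]. The closest work is that of Chesneau, Kachour and Navarro [3], whose main theorem allows any dependence structure, provided the wavelet coefficients can be estimated with suitable mean squared errors. Their proof is the only one we know in that generality.

This note gives a simpler proof of their theorem. The argument in [3] splits the risk into three terms: approximation coefficients, retained detail coefficients and discarded ones. The Cauchy–Schwarz inequality is applied to the expectations in the first two terms. This produces $\ell_1$ norms of coefficients, which a further use of Cauchy–Schwarz turns back into $\ell_2$ norms. The third term needs its own estimate.

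We observe that both assumptions concern squares, so it is enough to dominate the error by a sum of squares before taking expectations. Young's inequality does this, with a weight equal to the noise-to-signal ratio that the assumptions prescribe at each level. This weight exceeds $1$ beyond the truncation level, so the same sum also covers the discarded coefficients. The three separate bounds, the Cauchy–Schwarz steps and the $\ell_1$ norms all disappear.

We keep from [3] the use of Parseval's identity and the expansion of a difference of squares. Young's inequality with a free parameter is a standard device in risk bounds (see, e.g., [10, Chapter 3]). Our contribution is the choice of a single weight that handles both estimation and truncation.

Section 2 fixes the notation, and Section 3 states the theorem. Section 4 is a complement on the critical smoothness, not needed for the theorem. The proofs are in Section 5.

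## 2. Preliminaries on wavelets

### 2.1. Wavelet bases on $[0,1]^d$

Write $D_j=\{0,\ldots,2^j-1\}^d$. We fix an orthonormal tensor-product wavelet basis of $\mathbb{L}_2([0,1]^d)$ with coarsest resolution $\tau\ge0$:

$$\{\Phi_{\tau,\mathbf{k}};\ \mathbf{k}\in D_\tau\}\cup\{\Psi_{j,\mathbf{k},u};\ j\ge\tau,\ \mathbf{k}\in D_j,\ 1\le u\le 2^d-1\}.$$

See [4] and [3, Section 2] for its construction. Only orthonormality, completeness and the sizes of the index sets matter here. The coefficients of $f$ are

$$\alpha_{\tau,\mathbf{k}}=\int_{[0,1]^d} f\,\Phi_{\tau,\mathbf{k}},\qquad \beta_{j,\mathbf{k},u}=\int_{[0,1]^d} f\,\Psi_{j,\mathbf{k},u}.$$

By Parseval's identity, $Q_f$ is the sum of their squares. Sums over $\mathbf{k}$ and $u$ always run over the ranges above.

### 2.2. Function space

For $s>0$ and $M>0$, we write $f\in\mathcal{L}^s(M)$ when

$$\sum_{\mathbf{k}}\alpha_{\tau,\mathbf{k}}^2+\sup_{j\ge\tau}\,4^{sj}\sum_{\mathbf{k},u}\beta_{j,\mathbf{k},u}^2\le M. \tag{2.1}$$

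This is the class used in [3], the wavelet form of a ball in the Besov space $B^s_{2,\infty}$.

## 3. Estimator and result

### 3.1. Estimator

Let $\delta\ge0$, $C_0>0$, and let $(w_n)$ be a positive sequence tending to $0$. Suppose that the data provide coefficient estimators such that, for all indices,

$$\mathrm{E}\big((\hat\alpha_{\tau,\mathbf{k}}-\alpha_{\tau,\mathbf{k}})^2\big)\le C_0w_n,\qquad \mathrm{E}\big((\hat\beta_{j,\mathbf{k},u}-\beta_{j,\mathbf{k},u})^2\big)\le C_02^{j\delta d}w_n. \tag{3.1}$$

They may be biased and arbitrarily dependent. The estimator of [3] is

$$\hat Q=\sum_{\mathbf{k}}\hat\alpha_{\tau,\mathbf{k}}^2+\sum_{j=\tau}^{j_*}\sum_{\mathbf{k},u}\hat\beta_{j,\mathbf{k},u}^2, \tag{3.2}$$

where the integer $j_*$ is determined by

$$w_n^{-1/(2d(1+\delta))}<2^{j_*+1}\le2w_n^{-1/(2d(1+\delta))}. \tag{3.3}$$

In [3], $j_*$ is taken to be positive; we assume only $j_*\ge0$. Empty sums are zero. Throughout, we put

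$$a=\frac{(1+\delta)d}{2},\qquad K=2^{(\tau+1)d}C_0.$$

### 3.2. Result

The following is [3, Theorem 1], with the constant made explicit.

**THEOREM 1.** *Assume (3.1), and define $\hat Q$ by (3.2) and (3.3). If $f\in\mathcal{L}^s(M)$ with $M>0$ and $s>a=(1+\delta)d/2$, then*

$$\mathrm{E}(|\hat Q-Q_f|)\le\left(2K+\frac{K+M}{1-2^{a-s}}\right)\sqrt{w_n}.$$

**REMARK 1.** The weights in our proof depend on $s$, but they appear only in the analysis. Computing $\hat Q$ requires neither $s$ nor $M$.

**REMARK 2.** The applications in [3, Section 4], to biased density, regression and GARCH-type models, consist in checking (3.1) and invoking the theorem. They are unaffected by the change of proof.

## 4. The critical smoothness

When $s=a$, our argument gives an extra factor of order $j_*\asymp\ln(1/w_n)$. This factor is not an artifact of the method.

**PROPOSITION 1.** *Define $\hat Q$ by (3.2) and (3.3), and let $M>0$.*

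*(i) If (3.1) holds and $f\in\mathcal{L}^a(M)$, then*

$$\mathrm{E}(|\hat Q-Q_f|)\le\big((2K+M)(j_*+1)+2M\big)\sqrt{w_n}.$$

*(ii) There are a function $f\in\mathcal{L}^a(M)$ and random variables $\hat\alpha_{\tau,\mathbf{k}}$, $\hat\beta_{j,\mathbf{k},u}$ satisfying (3.1) for this $f$ such that, whenever $j_*\ge\tau$,*

$$\mathrm{E}(|\hat Q-Q_f|)\ge\min(M,C_0)\,(j_*-\tau)\sqrt{w_n}.$$

**REMARK 3.** Part (ii) limits what can be deduced about $\hat Q$ from (2.1) and (3.1). It is not a minimax lower bound for a particular model.

## 5. Proofs

**Proof of Theorem 1.** Put $\varepsilon=\sqrt{w_n}$. Assign level $j$ to each $\beta_{j,\mathbf{k},u}$ and level $0$ to each $\alpha_{\tau,\mathbf{k}}$. Thus $\hat Q$ retains exactly the levels $j\le j_*$. For $j\ge0$, let

$$B_j=\sum\theta^2,\qquad V_j=\sum(\hat\theta-\theta)^2,$$

where the sums run over the coefficients $\theta$ of level $j$. There are at most $2^{(\tau+1+j)d}$ of these, so (2.1), (3.1) and (3.3) give, respectively,

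$$B_j\le M4^{-sj},\qquad \mathrm{E}(V_j)\le K\varepsilon^24^{aj},\qquad \varepsilon4^{aj}\le1\iff j\le j_*. \tag{5.1}$$

Let $(t_j)_{j\ge0}$ be positive weights with $t_j\ge1$ for $j>j_*$. For a retained coefficient of level $j$, Young's inequality $2|xy|\le x^2/t_j+t_jy^2$ yields

$$|\hat\theta^2-\theta^2|=|(\hat\theta-\theta)^2+2(\hat\theta-\theta)\theta|\le(1+t_j^{-1})(\hat\theta-\theta)^2+t_j\theta^2.$$

A discarded coefficient contributes an error $\theta^2\le t_j\theta^2$. Summing over all coefficients,

$$|\hat Q-Q_f|\le\sum_{j=0}^{j_*}(1+t_j^{-1})V_j+\sum_{j=0}^{\infty}t_jB_j. \tag{5.2}$$

Choose $t_j=\varepsilon2^{(s+a)j}$, which is allowed because $t_j\ge\varepsilon4^{aj}>1$ for $j>j_*$. Taking expectations in (5.2) and inserting (5.1), we get

$$\mathrm{E}(|\hat Q-Q_f|)\le K\varepsilon^2\sum_{j=0}^{j_*}4^{aj}+(K+M)\,\varepsilon\sum_{j=0}^{\infty}2^{(a-s)j}.$$

Since $4^a\ge2$, the first sum is at most $2\cdot4^{aj_*}\le2/\varepsilon$. Since $s>a$, the second equals $1/(1-2^{a-s})$. This is the stated bound. □

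**Proof of Proposition 1.** We keep the notation above. Neither (5.1) nor (5.2) used the condition $s>a$. By (5.1) and $4^a\ge2$,

$$\sum_{j>j_*}4^{-aj}\le2\cdot4^{-a(j_*+1)}\le2\varepsilon. \tag{5.3}$$

*Upper bound.* Apply (5.2) with $t_j=\min(\varepsilon4^{aj},1)$. By (5.1) with $s=a$, each level $j\le j_*$ contributes at most $(2K+M)\varepsilon$ in expectation. By (5.3), the other levels together contribute at most $2M\varepsilon$. This proves (i).

*Lower bound.* Let $c=\min(M,C_0)$. Define $f$ by

$$\beta_{j,\mathbf{k},1}=\sqrt{c}\;2^{-aj-jd/2},\qquad j\ge\tau,\ \mathbf{k}\in D_j,$$

all other coefficients being zero. Then $B_j=c\,4^{-aj}$ for $j\ge\tau$, and $f\in\mathcal{L}^a(M)$.

Let $\eta$ take the values $\pm1$ with probability $1/2$ each, and set $\hat\theta=(1+\eta\,\varepsilon4^{aj})\theta$ for every coefficient of level $j$. Then $(\hat\theta-\theta)^2$ is either $0$ or $c\,2^{j\delta d}w_n$, so (3.1) holds. On the event $\{\eta=1\}$, (5.3) gives

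$$\hat Q-Q_f\ge\sum_{j=\tau}^{j_*}2\varepsilon4^{aj}B_j-\sum_{j>j_*}B_j\ge2c\varepsilon(j_*-\tau+1)-2c\varepsilon=2c\varepsilon(j_*-\tau).$$

This event has probability $1/2$, and (ii) follows. □
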